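# Relay Channels on Which No Code Can Break the Decode-Forward Deadlock

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-way channel with several relays, each relay would like the others to decode first. We show that this deadlock can limit capacity itself. For every discrete memoryless network and product input distribution, we construct a network in which each receiver's mutual informations are the original ones multiplied by $m$, and in which every code obeys a *ranked cut-set bound*, both up to $O(\log m)$. For two-way channels with any number of relays, under an ordering condition that favors nearer receivers, we construct channels with prescribed mutual informations along the line, scaled by $m$, and determine their capacity regions to within $O(\log m)$. The region is given by a linear program and is attained by decode-forward. We also give all-way channels with $N$ sources on which the deadlock costs a factor tending to $N$. In all of these channels the receivers observe random lists.

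## I. Introduction

A relay that carries traffic in two directions hears each flow as interference on the other. It can cancel the interference once another relay has decoded and forwarded it, but that relay may be waiting for the same service in return. This paper asks whether the resulting deadlock is a weakness of decode-forward coding or a limit on communication.

Decode-forward originates in [1]. It was extended to many relays in [2] and to two-way traffic through one relay in [3]. Ponniah and Xie found the deadlock with two relays [4], and organized ways of resolving it with any number of relays by ranking the nodes [5]. Their flow decomposition [6] treats regular decode-forward schemes in general networks. The impossibility arguments in [4]–[6] concern decode-forward schemes only.

We consider a memoryless channel $p(y_1,\dots,y_M|x_1,\dots,x_M)$ with finite alphabets and nodes $[M]=\{1,\dots,M\}$. Some nodes are sources of independent uniform messages, and any node may demand messages of other nodes. Each input is an arbitrary function of the node's own message and earlier outputs. Rates are *achievable* if all demands can be met with vanishing average error probability. In an *all-way* channel, each source demands the messages of all other sources, and the relays demand nothing. Logarithms are binary.

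Fix a product input distribution on an all-way channel, and give each source a path through all the nodes. For a set $S$ of sources not containing $i$, let $P_i(S)$ be the set of nodes that precede $i$ on the path of some member of $S$. The natural decoding constraints are
$$\sum_{s\in S}R_s<I(X_{P_i(S)};Y_i\mid X_{[M]\setminus P_i(S)}).\tag{1}$$
As in [5], $\mathcal C_d$ is the set of rates that satisfy all these constraints for some choice of paths.

**Example 1** ([4], [5]). Take the paths $(1,2,3,4)$ and $(4,3,2,1)$. The constraint $R_1<I(X_1;Y_2|X_2X_3X_4)$ presumes that relay 2 knows $X_4$, which it learns through relay 3. The constraint $R_4<I(X_4;Y_3|X_1X_2X_3)$ presumes that relay 3 knows $X_1$, which it learns through relay 2. Neither relay can begin.

Compress-forward [7] and physical-layer network coding [8] forward without decoding, and on some channels they avoid this difficulty. Their rates depend on more than the numbers
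$$I(X_B;Y_i\mid X_i),\qquad i\in[M],\ B\subseteq[M]\setminus\{i\},\tag{2}$$
from which (1) is computed. The exact capacity of a relay network can even be uncomputable [9]. We therefore ask which rates are guaranteed by the numbers (2) when every code is allowed. In particular, is $\mathcal C_d$ always achievable by some code?

Our main contribution is a converse for arbitrary codes on a family of *list channels*, which can reproduce the numbers (2) of any channel up to scaling and a lower-order error. It shows that $\mathcal C_d$ is not always achievable. Rankings, introduced in [5] to describe coding schemes, reappear in the outer bound. For two-way channels satisfying an ordering condition, the outer bound is matched by decode-forward.

Earlier improvements on the cut-set bound include [10]–[13] for one relay, the dependence-balance bounds of [14], and the diamond-channel bound of [15]. Our use of reverse hypercontractivity [16] follows Liu and Özgür [12], who build on a method of Liu, van Handel and Verdú. The records of Section IV are modeled on density-restoring partitions [17] and spread families [18]. The achievability proof uses a theorem of Jakobsen [19].

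Section II defines fractional rankings and list channels. Section III states the results, Sections IV–VI prove them, and Section VII concludes.

## II. Fractional Rankings and List Channels

Consider a two-way channel with sources $1$ and $M\ge3$, and fix a product distribution. For $j<i$ and $k>i$ define
$$\begin{aligned}
\Delta_i(j,i)&=I(X_j;Y_i\mid X_{j+1},\dots,X_i),\\
\Delta_i(i,k)&=I(X_k;Y_i\mid X_i,\dots,X_{k-1}),\\
\Delta_i(j,k)&=I(X_j;X_k\mid Y_i,X_{j+1},\dots,X_{k-1}).
\end{aligned}\tag{3}$$
We call $\Delta$ the *array* of the channel. Independence of the inputs gives
$$I(X_j;Y_i\mid X_{j+1},\dots,X_k)=\sum_{l=i}^{k}\Delta_i(j,l),\qquad j<i\le k,\tag{4}$$
and the mirror image of this identity. Thus the *interval information* $I(X_j,\dots,X_k;Y_i|X_i)$ is the sum of $\Delta_i$ over the nontrivial subintervals of $[j,k]$ containing $i$. The array and the interval informations determine each other linearly.

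A *fractional ranking* is a family $\theta(j,i,k)\in[0,1]$, indexed by $j<i<k$, such that
$$\theta(j,i,k)\le\theta(j',i',k')\quad\text{whenever } j'\le j,\ i'\ge i,\ k'\le k.\tag{5}$$
One should read $\theta(j,i,k)$ as the fraction of channel uses in which relay $i$ learns $X_k$ before $X_j$. Each valid rank assignment of [5] gives a fractional ranking, namely the indicator of $\operatorname{rank}(k)<\operatorname{rank}(j)$.

Let $\mathcal R(\Delta)$ be the set of nonnegative pairs $(R_1,R_M)$ such that, for some fractional ranking,
$$R_1\le\sum_{j<i}\Delta_i(j,i)+\sum_{j<i<k}\theta(j,i,k)\,\Delta_i(j,k)\qquad\text{for each } i>1,\tag{6}$$
$$R_M\le\sum_{k>i}\Delta_i(i,k)+\sum_{j<i<k}(1-\theta(j,i,k))\,\Delta_i(j,k)\qquad\text{for each } i<M.\tag{7}$$
This is a linear program in $O(M^3)$ variables. Without (5) it gives the non-strict form of (1) for the two paths along the line, so (5) expresses the deadlock.

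A nonnegative array is *ordered* if
$$\sum_{k\ge i'}\Delta_{i'}(j,k)\le\Delta_i(j,i)\quad(j<i<i'),\qquad \sum_{j\le i'}\Delta_{i'}(j,k)\le\Delta_i(i,k)\quad(i'<i<k).\tag{8}$$
By (4), the first condition reads $I(X_j;Y_{i'}|X_{j+1},\dots,X_M)\le I(X_j;Y_i|X_{j+1},\dots,X_i)$. A nearer receiver is at least as good as a farther one, even if only the farther one cancels the downstream signals.

**Example 2.** Take a Gaussian line with unit noise, Gaussian inputs of power $P$, and power gains $g^{|i-j|}$ with $0<g<1$. Noise plus interference never exceeds $1+2Pg/(1-g)$. If this is at most $1/g$, the array is ordered for every $M$.

We now define a *list channel*. Each input is a string of $\kappa\ge2$ bits. Receiver $i$ has a family of *checks*, which are nonempty sets $A\subseteq[M]\setminus\{i\}$ with integer *strengths* $c_i(A)\ge0$. At each use, the channel draws a vector of *tags* $V_i=(V_{i1},\dots,V_{iM})$ from a fixed finite distribution. Put $\Xi_{ij}=(X_j,V_{ij})$.

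The output $Y_i$ consists of $V_{ii}$ and one list for each check $A$. This list is a set that contains the true tuple $(\Xi_{ij})_{j\in A}$, and contains each other possible tuple independently with probability $2^{-c_i(A)}$. Different tag vectors and lists use independent randomness. The channel is *plain* if its tags are constant.

## III. Main Results

For a set $T$ of nodes, let $R(T)$ be the total rate of the messages that originate outside $T$ and are demanded inside $T$. Given a ranking, that is, a total order, of the nodes outside $T$, let $L(j)$ be the set of those ranked below $j$. Two regions are *within $\delta$* if lowering every coordinate of a point of either one by $\delta$, stopping at zero, gives a point of the other.

In the theorems $m\ge2$ is an integer, and implied constants do not depend on $m$. Mutual informations of list channels refer to independent uniform inputs.

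**Theorem 1.** *Fix a discrete memoryless channel and a product distribution. For every $m$ there is a list channel on the same nodes whose numbers (2) are $m$ times those of the given channel, up to $O(\log m)$. For any demands, all achievable rates of this list channel satisfy, for every nonempty $T\subsetneq[M]$,*
$$R(T)\le m\max_{\text{rankings}}\ \sum_{j\notin T}\ \max_{i\in T}I(X_j;Y_i\mid X_T,X_{L(j)})+O(\log m),\tag{9}$$
*where the mutual informations are those of the given channel.*

In (9) the receivers in $T$ cannot combine their observations. Each input crosses the cut through one receiver, with the higher-ranked inputs acting as noise.

**Theorem 2.** *(a) For every discrete memoryless two-way channel with $M\ge3$ nodes and every product distribution, $\mathcal R(\Delta)$ is achievable by decode-forward.*

*(b) For every ordered array $\Delta$ and every $m$, there is a plain list channel with array $m\Delta+O(1)$ whose two-way capacity region is within $O(\log m)$ of $m\mathcal R(\Delta)$.*

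**Example 3.** Let $M=4$. Set $\Delta_2(1,2)$, $\Delta_2(1,4)$, $\Delta_3(3,4)$ and $\Delta_3(1,4)$ to $1$. Set $\Delta_1(1,2)$, $\Delta_2(2,3)$, $\Delta_3(2,3)$ and $\Delta_4(3,4)$ to $2$, and the other entries to $0$. This array is ordered. The constraints (1) permit all $R_1,R_4<2$, whereas $\mathcal R(\Delta)$ also requires $R_1+R_4\le3$.

**Theorem 3.** *For every $N\ge2$ and every $m$, there is an all-way plain list channel with $N$ sources and $N$ relays such that $\mathcal C_d$ contains a vector with all coordinates $m-O(1)$, while the capacity region is within $O(\log m)$ of the time-sharing region $\sum_sR_s\le m$.*

For $N=2$ this is a two-way two-relay channel. The factor $N$ is the largest possible, since each coordinate of a point of $\mathcal C_d$ is achievable alone [2].

These theorems also limit inner bounds for other channels. Suppose an inner bound valid for all channels is a continuous function of the numbers (2) and scales linearly with them. Apply it to our channels, divide by $m$, and let $m\to\infty$. It follows that the bound obeys the ranked cut-set bound. If it uses only interval informations, then on ordered arrays it is contained in $\mathcal R(\Delta)$, whatever coding scheme underlies it.

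## IV. Proof of Theorem 1

Lemmas 1–4 apply to general list channels and are used for all three theorems. Implied constants in the lemmas depend only on $M$.

### A. Mutual Informations

Fix a receiver $i$. For $J\subseteq[M]\setminus\{i\}$, let $c(J)$ be the total strength of its checks contained in $J$.

**Lemma 1.** *Suppose that, given $V_{ii}$, the tags $(V_{ij})_{j\in J}$ are uniform on a set of size $2^{v(J)}$, for each $J$. Put $F=c-v$. If $F\le\kappa$, and $F(J)\le F(B)+\delta$ whenever $J\subseteq B$, then*
$$|I(X_B;Y_i|X_i)-F(B)|\le M+\delta.$$

*Proof.* Let $\mu$ be the law of $Y_i$ when the true tuples are listed with the same probabilities as false ones. Put $D_B=\mathbb E\,D(P_{Y_i|X_B}\|\mu)$. Since $Y_i$ does not depend on $X_i$, the mutual information equals $D_B-D_\emptyset$.

Consider the event that $X_B$, with some tags compatible with $V_{ii}$, appears in all lists of checks inside $B$. It has true probability $1$ and $\mu$-probability at most $2^{-F(B)}$. Hence $D_B\ge F(B)$.

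Let $\Xi'$ be a conditionally independent copy of $(\Xi_{ij})_{j\ne i}$ given $(X_B,V_{ii})$, and let $\bar c$ be the total strength at $i$. The density of $P_{Y_i|X_B}$ with respect to $\mu$ is $2^{\bar c}$ times the probability, over $\Xi'$, that $\Xi'$ appears in every list. If $\Xi'$ agrees with the truth exactly on $J$, it appears in every list with probability $2^{c(J)-\bar c}$. Jensen's inequality gives
$$D_B\le\log\sum_J2^{F(J)-\kappa|J\setminus B|}\le F(B)+\delta+M.$$
Apply both bounds to $B$ and to $\emptyset$. ∎

### B. Replacing the Lists by Hashes

Fix a code of length $n$ from a sequence with vanishing error. We may take it to be deterministic. Treat the message estimates of node $i$ as a final transmission $X_i(n+1)$. Let $\Omega=(W,V,X)$ consist of all messages, tags and transmissions. Let $\Theta_i$ consist of the message of node $i$, if any, and $V_{ii}(1),\dots,V_{ii}(n)$.

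Given a value of $\Omega$, draw the lists of node $i$ around the true tuples that it prescribes. Let $P_i(\Omega)$ be the probability that node $i$ then makes the transmissions prescribed by $\Omega$. Summing over the lists gives $P(X|W,V)=\prod_iP_i(\Omega)$, and the same factorization holds up to each time $t$. The transmissions at time $t$ are therefore conditionally independent given $(W,V,X^{t-1})$, and
$$\eta_i:=\mathbb E\log\frac1{P_i(\Omega)}=\sum_{t=1}^{n+1}H(X_i(t)\mid W,V,X^{t-1}).$$
Thus $\eta_i$ measures the noise that node $i$ forwards. A demanded message has rate at most $\kappa$, so $\eta_i=O(n\kappa)$.

Put $\eta_T=\sum_{i\in T}\eta_i$, and let $X_T,V_T$ be the transmissions and tag vectors of $T$ at all times. Then $H(X_T|W,V_T)\ge\eta_T$, and Fano's inequality yields
$$H(X_T,V_T\mid\Theta_T)\ge nR(T)+\eta_T+H(V_T\mid\Theta_T)-o(n).\tag{10}$$

Let $b=\lceil\log\kappa\rceil$. For each receiver $i$, check $A$ and time $t$, choose a uniformly random function from tuples to strings of $c_i(A)+b$ bits, independently of everything else. Its value at the true tuple is the *hash* of the check. Let $K_i^t$ collect the hashes of node $i$ through time $t$. From now on, all entropies are conditioned on the random functions.

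**Lemma 2.** $\displaystyle\sum_{t=1}^{n+1}H(X_i(t)\mid\Theta_i,X_i^{t-1},K_i^{t-1})\le\eta_i+O(n)$.

*Proof.* We use the following case of reverse hypercontractivity [16, Corollary 1.11, with $q=0$ and $p=1/2$]. Let $\mu$ be a finite product distribution. Let $\mathsf T$ be the averaging operator that independently keeps each coordinate with probability $1/2$ and otherwise redraws it. Then $\mathbb E_\mu\log\mathsf Tg\ge2\log\mathbb E_\mu\sqrt g$ for $g\ge0$. By Jensen's inequality, this implies
$$\mathbb E_\mu\log\mathsf T\frac{d\nu}{d\mu}\ge-D(\nu\|\mu).\tag{11}$$

We simulate each list from its hash. Call a tuple *marked* if the first $b$ bits of its image agree with the hash. Set its bit $\xi$ to $1$ if the remaining $c_i(A)$ bits agree, and to $0$ otherwise. For a marked tuple, with probability $1/2$ let $\xi$ decide its membership in the list. In all other cases include the tuple with probability $2^{-c_i(A)}$.

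Let $Q$ be the probability that node $i$, given $\Theta_i$ and the simulated lists, makes its actual transmissions. The simulation is causal, so the sum in the lemma is at most $\mathbb E\log(1/Q)$.

Fix $\Omega$. True tuples are marked and have $\xi=1$, so they are all listed with probability at least $2^{-n2^M}$. The set $\Lambda$ of marked false tuples includes each one independently with probability $2^{-b}$. The bits $\xi$ of the false tuples are independent of $\Lambda$ and have the same product law $\mu$ as their membership bits in the real lists.

Let $\nu$ be $\mu$ conditioned on producing the actual transmissions, with the true tuples listed. Then $D(\nu\|\mu)=\log(1/P_i)$ and
$$Q\ge2^{-n2^M}P_i\cdot\Big(\mathsf T\frac{d\nu_\Lambda}{d\mu_\Lambda}\Big)(\xi_\Lambda).$$
Since $\mu$ is a product, the chain rule and convexity give $\mathbb E_\Lambda D(\nu_\Lambda\|\mu_\Lambda)\le2^{-b}D(\nu\|\mu)$. By (11),
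$$\mathbb E\log(1/Q)\le(1+1/\kappa)\eta_i+n2^M=\eta_i+O(n).\qquad∎$$

### C. The Record of a Node

We attach to node $i$ a *record* of its transmissions and of the inputs that it is in a position to decode. The record is a function of $\Omega$ and serves only for the analysis.

An *element* of node $i$ is a pair $(j,t)$ with $j\ne i$ and $t\le n$. Its value is $\Xi_{ij}(t)$. Each element will become *open*, and may later become *resolved* instead. The check $(A,t)$ is *complete* when all elements of $A\times\{t\}$ are resolved.

For a set $J$ of open elements, let $w(J)$ be the total hash length of the checks that would become complete if $J$ were resolved. A *pattern* $x_J$ is a guess of the values on $J$. When the record so far is $\sigma$, the pattern is *heavy* if
$$P(x_J\text{ is true}\mid\sigma)>2^{-w(J)}.$$

To *settle* the record, repeat the following step while a heavy pattern exists. Choose, by a fixed rule, a heavy pattern with the fewest elements, and append the answer to the question whether it is true. If it is true, its elements become resolved. The process stops, since each "no" excludes a possible value of $\Omega$ and each "yes" resolves an element.

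The record begins with $\Theta_i$ and grows in *phases*.

- In the *sending phase* at time $t\le n+1$, append $X_i(t)$ and settle.
- In the *arrival phase* at time $t\le n$, open all elements $(j,t)$ and settle.

We put all phases of all nodes in one sequence. At each time the $M$ sending phases come first, followed by the $M$ arrival phases. For a given phase, $\Gamma$ denotes the node's record at its start and $U$ denotes everything appended during it.

An *observer* of node $i$ sees the record. In each phase it also holds side information $O$, a function of $\Omega$ and the random functions. The observer *can verify* if, at each point of the record, it can compute for each pattern $x_J$ a bit $\varphi$ with the following properties.

- **(V1)** For every $\Omega$ consistent with the record, $P(\varphi=1\mid\Omega)\le2^{w(J')-w(J)}$, where $J'\subseteq J$ is the set of correct guesses.
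- **(V2)** If the pattern is true and all its elements are resolved by the end of the current phase, then $\varphi=1$.

For example, an observer holding the hashes of all arrived times can verify. It accepts a pattern if the guessed tuple has the right hash for every check that the pattern would complete. The checks counted in $w(J)$ but not in $w(J')$ receive false tuples, which gives (V1).

**Lemma 3.** *Suppose the observer can verify.*

*(a) The expected total conditional entropy of the answers, each given the preceding record and $O$, is at most $3nM$.*

*(b) For any phase, let $J$ be the set of elements resolved in it that were open at the end of the node's previous phase. Then $I(U;O|\Gamma)\ge\mathbb E[w(J)-|J|]$, with $w$ evaluated at the start of the phase.*

*Proof.* (a) Let $a\in\{0,1\}$ be the answer about $x_J$ at the record $\sigma$. No proper subpattern is heavy, so (V1) gives
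$$\mathbb E[(1-a)\varphi\mid\sigma]\le\sum_{J'\subsetneq J}2^{-w(J')}2^{w(J')-w(J)}\le2^{|J|}P(a=1\mid\sigma).$$
Predict $a=1$ with probability $\varphi2^{-|J|}$. Using (V2) and $-\log(1-u)\le2u$ for $0\le u\le1/2$, the expected logarithmic loss is at most $(|J|+2)P(a=1|\sigma)$. This is at most three times the expected number of elements resolved by the question. There are fewer than $nM$ elements.

(b) Fix $\Gamma=\sigma$. Each outcome $u$ determines $J$ and the values $x_J$. Test this pattern at the start of the phase, and put $g(u,O)=\varphi\,2^{w(J)-|J|}$. The previous phase ended with no heavy patterns. Hence, for each fixed $u$,
$$\mathbb E[g(u,O)\mid\sigma]\le2^{-|J|}\sum_{J'\subseteq J}2^{w(J')}P(x_{J'}\text{ is true}\mid\sigma)\le1.$$
The variational formula for relative entropy gives $I(U;O|\sigma)\ge\mathbb E[\log g(U,O)|\sigma]$. For the actual outcome, $\varphi=1$ by (V2). ∎

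The next lemma is the core of the converse. It says that an observer who can check guesses can predict the whole record of the node, apart from the forwarded noise.

**Lemma 4.** *If an observer of node $i$ can verify, then*
$$\sum_{\text{phases of }i}H(U\mid\Gamma,O)\le\eta_i+O(n).$$

*Proof.* The arrival phases contribute $O(n)$ by Lemma 3(a). By Lemma 3(b), it remains to prove
$$\sum_{\text{sending phases}}\big(H(U|\Gamma)-\mathbb E\,w(J)\big)\le\eta_i+O(n),\tag{12}$$
which does not involve the observer.

Between phases, let $K$ be the hashes of node $i$ for the arrived times, and let $\bar w$ be the weight of the set of all open elements. Define
$$\Psi=\mathbb E\,\bar w-H(K\mid\text{record}).$$
Initially $\Psi=0$. A sending phase changes $\Psi$ by exactly $I(U;K|\Gamma)-\mathbb E\,w(J)$.

Consider the arrival phase at time $t$. The record determines the hashes of complete checks. So, after the phase, the conditional entropy of the new hashes is at most the expected length of the incomplete ones. The change in $\Psi$ is therefore at least
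$$I(U;K_i^{t-1}\mid\Gamma)-\mathbb E\,w(J)\ge-\mathbb E|J|,$$
with $J$ as in Lemma 3(b). That lemma applies with $O=K_i^{t-1}$, because its proof tests only patterns from times before $t$. Thus all the arrival phases together lower $\Psi$ by at most $nM$.

The final record $\sigma$ has no heavy patterns. Two independent samples of $\Omega$ given $\sigma$ agree on a set $J$ of open elements with probability at most $2^{-w(J)}$. Averaged over the random functions, their hashes all coincide with probability at most
$$\sum_J2^{-w(J)}2^{w(J)-\bar w}\le2^{nM-\bar w}.$$
Entropy is at least collision entropy, so Jensen's inequality gives $\Psi\le nM$ at the end. Consequently
$$\sum_{\text{sending phases}}\big(I(U;K|\Gamma)-\mathbb E\,w(J)\big)\le2nM.$$
Finally, Lemmas 2 and 3(a) give $\sum_{\text{sending phases}}H(U|\Gamma,K)\le\eta_i+O(n)$. Adding these two inequalities proves (12). ∎

### D. The Ranked Cut-Set Bound

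We now construct the channel of Theorem 1. For each $i$, choose a joint type with denominator $m$ whose entries are within $1/m$ of the law of $(X_1,\dots,X_M,Y_i)$ in the given channel. Draw $(x_1^m,\dots,x_M^m,y_i^m)$ uniformly from its type class. Set $V_{ij}=x_j^m$ for $j\ne i$, and $V_{ii}=(x_i^m,y_i^m)$. The checks of node $i$ are the singletons $\{j\}$, $j\neq i$, with strengths $\lceil mH(X_j)\rceil$. Take $\kappa=2+\sum_j\lceil mH(X_j)\rceil$.

The tags have the uniformity required in Lemma 1, with $v_i(J)=mH(X_J|X_i,Y_i)+O(\log m)$. Therefore
$$F_i(J)=mI(X_J;Y_i|X_i)+O(\log m),$$
and Lemma 1 proves the first assertion of the theorem.

Fix $T$. Call an input $X_j(t)$ *known* in a phase if it was appended or resolved in an earlier phase of some node in $T$. For $i\in T$ and a time $t$, the phases of $i$ resolve elements of time $t$ in successive nonempty groups $B_1,B_2,\dots\subseteq[M]$. Let $E_r\subseteq B_r$ consist of the nodes whose inputs were not known in the corresponding phase. Write $B_{\le r}$ for the union of the first $r$ groups.

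Give an observer $\Theta_T$, the records of $T$ as they grow, and the following data $O_0$ for each $i\in T$ and each $t$:

- the sets $B_r$ and $E_r$;
- the hashes of the checks $\{j\}$ with $j\in\bigcup_rE_r$;
- for each $r$, the index of the tags on $B_r\setminus E_r$ among those compatible with $V_{ii}$ and the tags on $B_{\le r-1}$;
- the index of the never-resolved tags among those compatible with all the other tags.

This observer can verify for each $i\in T$. For each time $t$, let $B_r$ be the first group not resolved at the start of the current phase. Reject a pattern containing an element of time $t$ outside this group. On $B_r\setminus E_r$, require that the input be known and that the guess match the input and its tag. The tag can be recovered from its index and the record. On $E_r$, test the hashes. A wrong guess can survive only through a hash collision, so (V1) holds. Property (V2) follows from the definition of the groups.

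The records and $O_0$ determine $(X_T,V_T)$. The chain rule and Lemma 4 give
$$H(X_T,V_T|\Theta_T)\le H(O_0)+\eta_T+O(n).$$
For one pair $(i,t)$, the lengths of the data in $O_0$ telescope to
$$v_i([M]\setminus\{i\})+\sum_r\big(F_i(B_{\le r})-F_i(B_{\le r}\setminus E_r)\big)+O(\log m).$$
The first terms add up to $H(V_T|\Theta_T)$. Comparing with (10), we obtain
$$nR(T)\le m\,\mathbb E\sum_t\sum_{i\in T}\sum_rI(X_{E_r};Y_i\mid X_i,X_{B_{\le r}\setminus E_r})+O(n\log m),$$
where the mutual informations are those of the given channel, evaluated at the random sets.

For each $t$, rank the nodes outside $T$ in the order in which their inputs become known. Break ties arbitrarily and put never-known inputs last. Each such node belongs to at most one set $E_r$, over all $i\in T$. Every member of $B_{\le r}\setminus E_r$ lies in $T$ or is ranked below all of $E_r$. With independent inputs, conditioning on further inputs cannot decrease these mutual informations. By the chain rule, the term for $E_r$ is at most $\sum_{j\in E_r}I(X_j;Y_i|X_T,X_{L(j)})$. This proves (9). ∎

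## V. Proof of Theorem 2

### A. Decoding Orders

A fractional ranking is an average of $\{0,1\}$-valued ones, obtained by thresholding. Fix a $\{0,1\}$-valued $\theta$. For $i\ne j$, let the *event* $(i,j)$ stand for node $i$ learning $X_j$. Call it rightward if $j<i$ and leftward if $j>i$. Impose two kinds of precedence.

- Of two events with the same direction, one precedes the other if the interval between its nodes is strictly contained in that of the other.
- For $j<i<k$, the event $(i,k)$ precedes $(i,j)$ if $\theta(j,i,k)=1$, and follows it otherwise.

These relations have no cycle. Suppose a chain passes from a leftward event $(i,k)$ to a rightward event $(i,j)$, and next changes direction by passing from $(i',j')$ to $(i',k')$. Then $j'\le j$, $i'\ge i$, $\theta(j,i,k)=1$ and $\theta(j',i',k')=0$. By (5), $k'>k$. Steps between leftward events never decrease $k$, so the chain cannot close.

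We can therefore number the events compatibly by $o(i,j)\in\{1,\dots,q\}$, where $q=M(M-1)$. A general fractional ranking gives a random order $o$.

### B. Codebook Generation and Encoding

For every $\epsilon>0$ there are bounded random integers $\zeta_0<\dots<\zeta_q$ such that any two subsequences of equal length are within $\epsilon$ in total variation [19, Corollary 17]. Let $P$ be the law of the first $M$ of them, and call a value $z=(z_1,\dots,z_M)$ in its support a *timetable*. Source 1 has one packet for each timetable. Communication proceeds in rounds. Node $j>1$ decodes packet $z$ at the start of round $z_j$, and node $j<M$ transmits it during round $z_j$.

Define the *type* of a channel use by the following experiment. Draw $o$ and $\zeta$ independently, and place the use in round $\zeta_0$. For each $j<M$, draw a timetable from $P$ conditioned on
$$(z_j,\dots,z_M)=(\zeta_0,\zeta_{o(j+1,j)},\dots,\zeta_{o(M,j)}).\tag{13}$$
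Node $j$ *carries* that packet, or none if the condition has probability zero. Assign the packets of source $M$ by the mirror-image rule, using the same $o$ and $\zeta$. There are finitely many types. Divide the $n$ channel uses among them in proportion to their probabilities.

Call $z$ *good* if, for every $o$ and $j<M$, node $j$ carries it with conditional probability at least $(1-\sqrt\epsilon)P(z)$ given $o$. The unconditioned laws of the two sides of (13) are within $\epsilon$ for each $o$. Hence the good timetables have total probability $1-O(\sqrt\epsilon)$. Give each good packet $\lfloor(1-2\sqrt\epsilon)nP(z)R_1\rfloor$ bits, and leave the others empty. Treat source $M$ likewise.

For each use, each node $j$, and each value of the packets it carries, generate an independent symbol with law $p(x_j)$. The node transmits the symbol indexed by its packet estimates.

### C. Decoding and the Probability of Error

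By the usual first-error argument, we may analyze each decision with correct packet values supplied for all earlier ones. Consider node $i$ decoding a good packet $z$ of source 1. Take a use with order $o$ in which a node $j<i$ carries $z$. It lies in round $z_j<z_i$, so no other node carries $z$ in this use. Moreover $z_i=\zeta_{o(i,j)}$.

Node $i$ knows every packet in this use that is traveling away from it. A packet traveling toward it from node $l$ is decoded in round $\zeta_{o(i,l)}$. So node $i$ knows $X_l$ whenever $o(i,l)<o(i,j)$. Together with its own input, these are $X_{j+1},\dots,X_k$, where $k$ is the largest index with $\theta(j,i,k)=1$ in the underlying $\{0,1\}$-valued ranking, or $k=i$ if there is none.

The transmitted symbols are independent across uses and nodes. The symbols indexed by a wrong packet value are independent of all of them. Typicality decoding therefore succeeds, as $n\to\infty$, if the packet rate is below $1/n$ times the sum of $I(X_j;Y_i|X_{j+1},\dots,X_k)$ over these uses. By (4), this quantity is at least $(1-\sqrt\epsilon)P(z)$ times the right side of (6), up to rounding.

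The other direction is symmetric, and the number of decisions does not depend on $n$. Letting $n\to\infty$ and then $\epsilon\to0$ proves part (a).

### D. Two Bounds for Plain List Channels

Fix $T$ and define known inputs as in Section IV-D. A check $(A,t)$ of a node in $T$ is *useful* if it becomes complete in a phase in which one of its inputs is not known.

**Lemma 5.** *In a plain list channel, $nR(T)$ is at most the expected total strength of the useful checks, plus $O(n\log\kappa)$.*

*Proof.* Let $O_0$ consist of the set of useful checks and their hashes. An observer with $O_0$ and the records of $T$ rejects a pattern if any of the following holds:

- it contradicts a known input;
- it would complete a check that has an unknown input and is not useful;
- it would complete a useful check with the wrong hash.

Property (V2) follows from the definition of usefulness. If the first two rules do not reject, every check that would be completed with a wrong guess is useful, so (V1) holds. Lemma 4 gives $H(X_T|\Theta_T)\le H(O_0)+\eta_T+O(n)$. Now apply (10). ∎

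For the second bound, partition the nodes of an all-way channel into sets $S_1,B,S_2$. Assume that $S_1$ and $S_2$ each contain a source and that $B$ contains none. The *far side* $\Phi(i)$ is $S_2$ for $i\in S_1$, is $S_1$ for $i\in S_2$, and is $S_1\cup S_2$ for $i\in B$. For nonempty $A\subseteq S_1\cup S_2$, put
$$e(A)=\max_i\sum_{A':\,A'\cap\Phi(i)=A}c_i(A').$$

**Lemma 6.** *In a plain list channel, $\sum_sR_s\le\sum_Ae(A)+O(\log\kappa)$.*

*Proof.* Let $G_{A,t}$ be a new independent random hash of $X_A(t)$, of length $e(A)+2^Mb$. Suppose an observer of node $i$ knows the inputs outside $\Phi(i)$. It can compare a pattern with those inputs, and test $G_{A'\cap\Phi(i),t}$ for each check $(A',t)$ meeting $\Phi(i)$ that the pattern would complete. The definition of $e$ ensures (V1), and true patterns pass.

Let $D$ be the set of pairs $(j,t)$, with $j\notin B$, that are eventually resolved by a node in $B$. Its entropy is at most $nM$. Call $G_{A,t}$ *inner* if $A\times\{t\}\subseteq D$. Let $a_0$ be the expected total length of the inner hashes. For $r=1,2$, let $a_r$ be that of the other hashes with $A\subseteq S_r$. Let $\tilde X_r(t)$ be the inputs of $S_r$ at time $t$ whose indices lie in $D$.

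Let $Z$ be the sequence of outcomes of the phases of $B$, with one extra item just before the arrival phases of each time $t$. This item consists of the inner hashes $G_{A,t}$ with $A\subseteq S_1$ or $A\subseteq S_2$. For a process $C$, let $H(Z\|C)$ be the sum of the entropies of the items of $Z$, each conditioned on $D$, the earlier items, and the available values of $C$. Here $C(t)$ becomes available just before the extra item of time $t$.

An observer with $D$, the records of $B$, and the inner hashes of the arrived times can verify for every node of $B$. It rejects patterns with far-side elements outside $D$, and otherwise uses the test above. These hashes can be computed from $(\tilde X_1,\tilde X_2)$. Lemma 4 therefore gives
$$H(Z|D)\le a_0+\eta_B+O(n),\qquad H(Z\|\tilde X_1,\tilde X_2)\le\eta_B+O(n).\tag{14}$$

Next take $T=B\cup S_2$. Reveal $D$ and the non-inner hashes with $A\subseteq S_1$. Then reveal, in order, the phases of $T$ and the extra items. The observer can verify for every node of $S_2$, so those phases cost at most $\eta_{S_2}+O(n)$. The remaining items cost at most $H(Z\|\tilde X_2)$. By (10),
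$$n\sum_{s\in S_1}R_s+\eta_B\le a_1+H(Z\|\tilde X_2)+O(n).\tag{15}$$
The same holds with $1$ and $2$ exchanged.

Let $C$ be $\tilde X_1$, $\tilde X_2$, or their pair. Since $Z$ determines $C$, the chain rule gives
$$H(Z|D)-H(Z\|C)=\sum_tH\big(C(t)\mid D,C^{t-1},\text{items preceding }C(t)\big).$$
The right side for the pair is at most the sum of the other two right sides. Hence
$$H(Z\|\tilde X_1)+H(Z\|\tilde X_2)\le H(Z|D)+H(Z\|\tilde X_1,\tilde X_2).$$
Add the two versions of (15) and use (14). The terms $\eta_B$ cancel, leaving $n\sum_sR_s\le a_0+a_1+a_2+O(n)$. The three families of hashes are disjoint, so the lemma follows. ∎

### E. The Converse

Let $\Delta$ be ordered. For each nontrivial interval $[j,k]$ containing $i$, give node $i$ the check $[j,k]\setminus\{i\}$, with strength $c_i(j,k)=\lfloor m\Delta_i(j,k)\rfloor$. Let $\kappa$ be $2$ plus the sum of all strengths. The array $c$ also satisfies (8). By Lemma 1, this plain list channel has array $m\Delta+O(1)$. Part (a) then achieves $m\mathcal R(\Delta)$ to within $O(1)$.

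Now take any achievable pair, a sufficiently long code, and a time $t$. For $j<i$, let $\lambda_i(j)$ be the first phase by whose end each of $X_j(t),\dots,X_{i-1}(t)$ has been resolved by some node in $[i,M]$. For $k>i$, define $\rho_i(k)$ in the same way from $X_{i+1}(t),\dots,X_k(t)$ and the nodes in $[1,i]$. Use $\infty$ if there is no such phase. A finite phase $\lambda_i(j)$ belongs to a node in $[i,M]$, and a finite phase $\rho_i(k)$ belongs to a node in $[1,i]$. Put
$$\theta^-(j,i,k)=\mathbf 1\{\rho_i(k)<\lambda_i(j)\},\qquad\theta^+(j,i,k)=\mathbf 1\{\rho_i(k)\le\lambda_i(j),\ \rho_i(k)<\infty\}.$$

For triples as in (5), we have $\lambda_i(j)\le\lambda_{i'}(j')$ and $\rho_{i'}(k')\le\rho_i(k)$. Hence both indicators satisfy (5). If $i'>i$, then moreover
$$\theta^+(j,i,k)\le\theta^-(j',i',k'),\tag{16}$$
because no phase belongs both to a node in $[1,i]$ and to a node in $[i',M]$.

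Consider the cut $T=[i,M]$. A useful check of time $t$ has left endpoint $j<i$ and becomes complete in phase $\lambda_i(j)$. So all useful checks of time $t$ with left endpoint $j$ belong to a single node. If that node is some $i'>i$, their total strength is at most $c_i(j,i)$ by (8). If it is $i$, each such check with right endpoint $k>i$ has $\theta^+(j,i,k)=1$. The mirror argument applies to the cut $[1,i]$, where a useful check of node $i$ with $j<i<k$ has $\theta^-(j,i,k)=0$.

Let $\bar\theta^\pm$ be the averages of $\theta^\pm$ over $t$ and $\Omega$. Let $\ell_i(\theta)$ and $r_i(\theta)$ be the right sides of (6) and (7) with $c$ in place of $\Delta$. Their sum is the total strength $\bar c_i$ at node $i$. For some $\delta=O(\log m)$, Lemma 5 gives
$$R_1-\delta\le\ell_i(\bar\theta^+)\quad(i>1),\qquad R_M-\delta\le r_i(\bar\theta^-)\quad(i<M).\tag{17}$$
For a relay $i$, apply Lemma 6 to the partition $[1,i-1],\{i\},[i+1,M]$. By (8), node $i$ attains every maximum defining $e$. Thus
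$$R_1+R_M-2\delta\le\bar c_i.\tag{18}$$

At each relay $i$, set $\theta=\alpha_i\bar\theta^++(1-\alpha_i)\bar\theta^-$, with the least $\alpha_i\in[0,1]$ such that $R_1-\delta\le\ell_i(\theta)$. If $\alpha_i=0$, then $R_M-\delta\le r_i(\theta)$ by (17). Otherwise $R_1-\delta=\ell_i(\theta)$, and the same inequality follows from (18). By (16), $\theta$ is a fractional ranking. Since $c\le m\Delta$, part (b) follows. ∎

## VI. Proof of Theorem 3

Pair each source $s$ with a relay $s^*$, and take $\kappa=N^2m$. Give every relay one check of strength $m$ on the set of all sources. Give every node a singleton check of strength $Nm$ on each relay other than itself.

Route message $s$ through $s^*$, then the other relays, then the other sources. By Lemma 1, the right side of (1) is, up to $O(1)$, the total strength of the checks of $i$ that meet $P_i(S)$. If $i=s^*$ and $S=\{s\}$, this strength is $m$. In every other case $P_i(S)$ contains a relay, and the strength is at least $Nm$. So $\mathcal C_d$ contains a vector with all coordinates $m-O(1)$.

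Apply Lemma 6 with $B$ the set of relays and any nontrivial split of the sources. The only nonzero value of $e$ is $m$, on the set of all sources. Hence $\sum_sR_s\le m+O(\log m)$.

Conversely, source $s$ alone attains rate $m-O(1)$ through $s^*$ while the other sources send fixed symbols. Time sharing completes the proof. ∎

## VII. Concluding Remarks

The tension identified by Ponniah and Xie is, on list channels, a constraint on every code. Lemma 4 explains why: apart from noise and a bounded number of bits per use, a node conveys only what it could have decoded.

The converses concern the constructed channels, whose alphabets are very large. They do not bound the capacity of the channel whose mutual informations are copied. Theorem 2(b) needs the ordering condition and matches only the interval informations. We do not claim that (9) is tight in general. It remains open which rates the numbers (2) guarantee in an arbitrary all-way channel.
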